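# Choosing Toll Locations in Single-Origin Networks: A Guarantee Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to place few tolls in a congested network with one origin and arbitrary topology. For strictly increasing affine latencies, we compute in polynomial time non-negative tolls on $O(b^6/\varepsilon^2)$ edges whose total travel time is within a factor $1+\varepsilon$ of that of the best tolls on $b$ edges. This assumes that edges left idle by the system optimum may be closed, and the comparison is with tolls that keep all other edges in use. If the untolled equilibrium also uses those edges, the error is at most an $\varepsilon$ fraction of the avoidable travel time. For BPR-type latencies with a common exponent, we obtain the latter guarantee without closures and against all tolls on $b$ edges, provided that the demand is large enough and a condition excluding ties holds. The budget must be exceeded: meeting it with $\varepsilon=1/7$ is NP-hard. The proofs decompose sparse toll vectors into cordons that are confined to balls of the effective resistance metric and can therefore be found by minimum cuts.

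## 1 Introduction

Tolls on all roads can turn the system optimal traffic pattern into an equilibrium [3]. A city, however, can operate only a limited number of toll stations, and it must decide where they go. Harks, Kleinert, Klimm and Möhring [9] formalized this decision as the *cardinality constrained toll problem*: place tolls on at most $b$ edges so that the equilibrium has minimum total travel time. In their experiments, 25 tolls removed more than 70% of the avoidable travel time in six of eight networks. Their rules for selecting the edges have no performance guarantee, and they proved that the problem with general convex latencies and three commodities has no constant-factor approximation unless P = NP.

This leaves a basic question. If a few well-placed tolls remove most of the inefficiency, can one efficiently find a few tolls that do almost as well? Here "a few" should not grow with the network.

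The obstacle is that tolls are complements. A toll on one of two parallel roads may achieve nothing, although tolls on both restore the optimum. Useful toll sets thus resemble the rings used in practice. They need not be cuts of the network, because traffic may leak around them over any number of slower roads. We show how to search over such sets.

### 1.1 Related Work

Verhoef [20] gave heuristics for selecting toll points, Zhang and Yang [21] studied the design of cordons, and Ekström et al. [7] used mixed integer programming. When the tollable edges are prescribed, Hoefer et al. [11] proved NP-hardness for two commodities and solved the case of parallel edges with affine latencies. Harks et al. [9] treated nonlinear latencies on parallel edges.

The minimum tollbooth problem of Hearn and Ramana [10] asks for the fewest tolls that induce the optimum exactly. It is NP-hard [1]. Basu et al. [2] proved hardness of approximation within 1.1377 for one commodity and solved the problem on series-parallel networks. They also introduced the variant in which edges unused by the optimum may be removed for free, and we adopt this convention in Section 4. See Klimm and Matuschke [12] for a recent account. Apart from bounds on the price of anarchy, which need no tolls, we know of no earlier guarantee on travel time for choosing toll locations in networks of arbitrary topology.

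We use the electrical view of affine equilibria (see, e.g., [13]) to arrive at a sparse least squares problem. The known guarantees of greedy methods for such problems depend on a condition number or on the norm of the solution [17, 19]. For general matrices there are strong hardness results [8, 15]. Our matrices can be arbitrarily ill-conditioned.

Three ingredients of our algorithm are borrowed. Its outer loop is fully corrective greedy selection [19]. Finding the next direction by a minimum cut is the idea of cut pursuit [14]. The decomposition into level sets and the merging of balls are standard devices. The new step is the localization in Lemma 3.4, which makes a minimum cut sufficient.

### 1.2 Results and Paper Outline

All results concern networks with one origin and any number of destinations. Reversing the edges gives the case of one destination.

Section 2 relates travel time to a least squares problem on a graph. Section 3 approximates its best non-negative $b$-sparse solution with $128b^6/\varepsilon^2$ nonzero entries. The running time is polynomial, also in $b$, and there is no assumption on the graph or its edge weights beyond connectivity and positivity.

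Section 4 applies this to strictly increasing affine latencies. We close the edges that the optimum leaves idle, and compare with tolls on $b$ edges that keep the remaining edges in use. We obtain a $(1+\varepsilon)$-approximation of the total travel time (Theorem 4.1). If subsidies are allowed, we approximate even the *excess* over the optimum within $1+\varepsilon$, up to an exponentially small additive term (Theorem 4.2).

Section 5 treats latencies $a_ex^\nu+\beta_e$, which include the Bureau of Public Roads (BPR) functions. In tie-free networks with sufficiently large demand, $O(b^6/\varepsilon^2)$ tolls remove the same share of the avoidable travel time as the best $b$ tolls, up to $\varepsilon$. No edge is closed, and the competing tolls are unrestricted (Theorem 5.1).

Section 6 shows that exceeding the budget is necessary unless P = NP. It also shows that the selection rules of [9] can need linearly many edges to match two tolls.

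## 2 Preliminaries

Let $G=(V,E)$ be a directed graph without loops in which every node is reachable from the origin $s$. Each node $v\ne s$ has a demand $d_v\ge0$, and not all demands are zero. A *flow* is a vector $f\in\mathbb R^E_{\ge0}$ with net inflow $d_v$ at every $v\neq s$. Latencies have the form $\ell_e(x)=a_ex^\nu+\beta_e$ with $a_e>0$ and $\beta_e\ge0$. Except in Section 5, $\nu=1$. All input data are rational.

The cost of a flow is $C(f)=\sum_ef_e\ell_e(f_e)$, and $f^*$ is its unique minimizer. For $p:V\to\mathbb R$ and $e=(u,v)$, write $\nabla p_e=p(v)-p(u)$. Given tolls $\tau\ge0$, the *equilibrium* $f^\tau$ is the unique flow for which some $\pi$ satisfies $\ell_e(f^\tau_e)+\tau_e\ge\nabla\pi_e$ on all edges, with equality if $f^\tau_e>0$. The optimum satisfies the same conditions for the marginal costs $(x\ell_e(x))'$ [3]. Both flows are acyclic.

The *excess* of $\tau$ is $X(\tau)=C(f^\tau)-C(f^*)$, so $X(0)$ is the avoidable travel time. Let $U$ be the support of $f^*$. We write $X_U(\tau)$ for the excess when all edges outside $U$ are closed. Since $U$ is acyclic, this also makes sense for negative tolls. A vector is *$b$-sparse* if it has at most $b$ nonzero entries. Throughout, $b\geq1$ is an integer and $0<\varepsilon\le1$.

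**The seminorm.** Let $H$ be a weakly connected directed graph with *conductances* $c_e>0$. For a vector $x$ on its edges, define
$$\|x\|^2=\min_p\sum_ec_e(x_e-\nabla p_e)^2 .$$
If $p$ attains the minimum, then $I(x)_e=c_e(x_e-\nabla p_e)$ is a circulation, that is, a signed vector with zero net inflow at every node. The bilinear form of the seminorm is $I(x)\cdot y$. Circulations are orthogonal to gradients, so Cauchy–Schwarz gives
$$x\cdot\delta\le\|x\|\Big(\sum_e\delta_e^2/c_e\Big)^{1/2}\quad\text{for every circulation }\delta.\tag{1}$$

For affine latencies, let $H$ be formed by the edges of $U$, and put
$$c_e=1/a_e,\qquad g_e=a_ef^*_e,\qquad Q(\tau)=\|g-\tau|_U\|^2,\qquad \Gamma=Q(0).$$
Taking $p=0$ shows $\Gamma\le\sum_ea_e(f_e^*)^2\le C(f^*)$.

**Lemma 2.1.** *Let the latencies be affine.*

1. *Every flow $f$ satisfies $C(f)-C(f^*)\ge\sum_ea_e(f_e-f^*_e)^2$.*
2. *If $f^\sigma$ is positive on $U$, then $X(\sigma)\ge Q(\sigma)$.*
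3. *Every $\tau\in\mathbb R^U$ satisfies $X_U(\tau)\le Q(\tau)$.*

*Proof.* There is $\pi^*$ with $2a_ef_e^*+\beta_e\ge\nabla\pi^*_e$, with equality on $U$. For the circulation $\delta=f-f^*$ we have
$$C(f)-C(f^*)=\sum_ea_e\delta_e^2+\sum_e(2a_ef^*_e+\beta_e-\nabla\pi_e^*)\delta_e .$$
The last sum is non-negative, and it vanishes if $f$ is supported on $U$. This proves 1.

For 2, subtract the optimality conditions from the equilibrium conditions. On $U$ this gives $a_e\delta_e=g_e-\sigma_e+\nabla(\pi-\pi^*)_e$. Hence $\sum_{e\in U}a_e\delta_e^2\ge Q(\sigma)$.

For 3, let $f$ be the equilibrium on $U$. Then $\sum_e(a_ef_e+\beta_e+\tau_e)\delta_e\le0$ and $\sum_e(2a_ef_e^*+\beta_e)\delta_e=0$. Subtracting yields $\sum_ea_e\delta_e^2\le(g-\tau)\cdot\delta$. By (1), $X_U(\tau)=\sum_ea_e\delta_e^2\le Q(\tau)$. □

**Electrical networks.** Let $D(q)=\sum_ec_e(\nabla q_e)^2$, and let $R(u,v)$ be the effective resistance in $H$, with directions ignored. We use three standard facts (see [16]).

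- **(E1)** $R$ is a metric, and $(q(u)-q(v))^2\le R(u,v)D(q)$ for every $q$.
- **(E2)** For $u\ne w$, the potential $\varphi(v)=\frac12(R(u,v)+R(u,w)-R(v,w))$ of the unit current satisfies $\sum_ec_e\nabla\varphi_e\nabla\psi_e=\psi(w)-\psi(u)$ for every $\psi$.
- **(E3)** Fix values $z$ on a node set $Z$ that meets every component of a network. The extension minimizing $D$ is unique and stays within $[\min z,\max z]$. Its energy is $\sum_{x,y\in Z}\kappa_{xy}(z_x-z_y)^2$. The coefficients $\kappa_{xy}\ge0$ do not depend on $z$ and can be computed in polynomial time as a Schur complement.

A *ball* is a set $B(u,\varrho)=\{v:R(u,v)\le\varrho\}$. A graph on $n$ nodes has at most $n^2$ distinct balls.

## 3 A Polynomial Algorithm for Sparse Least Squares on Graphs

In this section, $H$ is any weakly connected directed graph with conductances, $g$ is any vector on its edges, $Q(\tau)=\|g-\tau\|^2$, and $\Gamma=Q(0)$. Let $Q_b$ be the minimum of $Q$ over non-negative $b$-sparse vectors. We write $[x]=\min\{1,\max\{0,x\}\}$ and $r(Y)=\sum_{e\in Y}r_e$.

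### 3.1 Decomposing Tolls into Cordons

**Definition 3.1.** A *cordon* is a pair $(Y,q)$, where $Y$ is a set of edges and $q$ maps the nodes to $[0,1]$ and vanishes at the tails of $Y$. Its *leak* is
$$\Lambda(Y,q)=\sum_{e\notin Y}c_e(\nabla q_e)^2+\sum_{e=(u,v)\in Y}c_e(1-q(v))^2 .$$
The cordon is *sharp on* a node set $W$ if $W$ contains the tails of $Y$ and $q$ takes only the values $0$ and $1$ on $W$.

The leak equals $\sum_ec_e(\mathbf 1_Y(e)-\nabla q_e)^2$, so $\|\mathbf 1_Y\|^2\le\Lambda(Y,q)$. The edges of a directed cut form a cordon with leak zero.

**Lemma 3.2.** *Let $\sigma\ge0$ be $b$-sparse. There are at most $2b$ cordons $(Y_i,q_i)$ with $|Y_i|\le b$ and numbers $J_i>0$ such that*
$$\sigma=\sum_iJ_i\mathbf 1_{Y_i},\qquad\sum_iJ_i^2\Lambda(Y_i,q_i)\le\|\sigma\|^2 .$$

*Proof.* Let $p$ attain the minimum defining $\|\sigma\|$. Let $\theta_0<\dots<\theta_k$ be the distinct values among $p(u)$ and $p(u)+\sigma_e$, where $e=(u,v)$ ranges over the support of $\sigma$. Then $k<2b$. Put
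$$J_i=\theta_i-\theta_{i-1},\qquad\phi_i(x)=[(x-\theta_{i-1})/J_i],\qquad q_i=\phi_i\circ p .$$
Let $Y_i$ consist of the edges $e=(u,v)$ with $p(u)\le\theta_{i-1}$ and $p(u)+\sigma_e\ge\theta_i$. These edges lie in the support of $\sigma$, the pair $(Y_i,q_i)$ is a cordon, and $\sigma=\sum_iJ_i\mathbf 1_{Y_i}$.

Every edge $e=(u,v)$ satisfies $\phi_i(p(u)+\sigma_e)=q_i(u)+\mathbf 1_{Y_i}(e)$. Therefore
$$\mathbf 1_{Y_i}(e)-(\nabla q_i)_e=\phi_i(p(u)+\sigma_e)-\phi_i(p(v)).$$
For all $x,y$ we have $\sum_iJ_i|\phi_i(x)-\phi_i(y)|\le|x-y|$, and hence $\sum_iJ_i^2(\phi_i(x)-\phi_i(y))^2\le(x-y)^2$. Apply this with $x=p(u)+\sigma_e$ and $y=p(v)$, multiply by $c_e$, and sum over the edges. □

### 3.2 Localizing a Cordon

The function $q$ of a cordon may rise gradually across a large part of the graph, and rounding it to $\{0,1\}$ can then increase the leak enormously. We show that it is nearly binary close to the tolled edges, and that distant groups of tolled edges can be treated separately.

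**Lemma 3.3.** *Let $K$ be a nonempty set of at most $b$ nodes, and let $\gamma>0$. There are $h\le b$ disjoint balls $B_j=B(u_j,\varrho_j)$ that cover $K$, with $u_j\in K$ and $\varrho_j\le b^2\gamma/2$. They can be chosen together with functions $\chi_j$ with values in $[0,1]$ such that $\chi_j=1$ on $B_j$, $\chi_j=0$ on the other balls, and $D(\chi_j)\le(b-1)/\gamma$.*

*Proof.* Start with a ball of radius $0$ and weight $1$ at each node of $K$. Suppose that two balls, with weights $n_1\ge n_2$, satisfy $R(u_1,u_2)<\varrho_1+\varrho_2+\gamma$. Replace them by $B(u_1,\varrho_1+2\varrho_2+\gamma)$, which contains both, and give it weight $n_1+n_2$.

Every ball of weight $n$ satisfies $\varrho+\gamma/2\le n^2\gamma/2$. This holds initially, and a merge preserves it because
$$\varrho+\tfrac\gamma2=\big(\varrho_1+\tfrac\gamma2\big)+2\big(\varrho_2+\tfrac\gamma2\big)\le(n_1^2+2n_2^2)\tfrac\gamma2\le(n_1+n_2)^2\tfrac\gamma2 .$$
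When no merge is possible, $R(u_i,u_j)\ge\varrho_i+\varrho_j+\gamma$ for all $i\ne j$. In particular, the balls are disjoint.

Fix $i\ne j$, and take $\varphi$ from (E2) with $u=u_j$ and $w=u_i$. The triangle inequality gives
$$R(u_j,u_i)-R(v,u_i)\le\varphi(v)\le R(u_j,v).$$
So $\varphi\le\varrho_j$ on $B_j$ and $\varphi\ge\varrho_j+\gamma$ on $B_i$. The function $\chi=1-[(\varphi-\varrho_j)/\gamma]$ is thus $1$ on $B_j$ and $0$ on $B_i$. On each edge, $(\nabla\chi_e)^2\le-\nabla\chi_e\nabla\varphi_e/\gamma$. By (E2),
$$D(\chi)\le(\chi(u_j)-\chi(u_i))/\gamma=1/\gamma .$$

Let $\chi_j$ be the pointwise minimum of these functions over $i\ne j$, or the constant $1$ if $h=1$. The energy of a minimum is at most the sum of the energies. □

**Lemma 3.4.** *Let $(Y,q)$ be a cordon with $1\le|Y|\le b$ and leak $\Lambda>0$. There are cordons $(Y_j,q_j)$, each sharp on some ball, such that the sets $Y_j$ partition $Y$ and $\sum_j\Lambda(Y_j,q_j)\le8b^4\Lambda$.*

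*Proof.* Apply Lemma 3.3 to the tails of $Y$ with $\gamma=1/(8b^2\Lambda)$. All radii are then at most $1/(16\Lambda)$.

Consider $w=\min\{q,1-q\}$. For $e\notin Y$ we have $|\nabla w_e|\le|\nabla q_e|$. For $e=(u,v)\in Y$ we have $w(u)=0$ and $w(v)\le1-q(v)$. Thus $D(w)\le\Lambda$, with the energy taken in the *whole* graph. Since $w$ vanishes at the centers, (E1) gives $w\le1/4$ on every ball.

It follows that $\tilde q=[2q-1/2]$ is binary on every ball. The map $x\mapsto[2x-1/2]$ is 2-Lipschitz and fixes $0$ and $1$. So $(Y,\tilde q)$ is a cordon with leak at most $4\Lambda$.

Let $Y_j$ consist of the edges of $Y$ with tail in $B_j$, and let $q_j=\min\{\tilde q,\chi_j\}$. This cordon is sharp on $B_j$. To bound its leak, consider an edge $e=(u,v)$.

- If $e\notin Y$, then $|(\nabla q_j)_e|\le\max\{|\nabla\tilde q_e|,|(\nabla\chi_j)_e|\}$.
- If $e\in Y_j$, then $\chi_j(u)=1$, so $1-q_j(v)=\max\{1-\tilde q(v),|(\nabla\chi_j)_e|\}$.
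- If $e\in Y\setminus Y_j$, then $\chi_j(u)=q_j(u)=0$, so $|(\nabla q_j)_e|\le|(\nabla\chi_j)_e|$.

Hence $\Lambda(Y_j,q_j)\le4\Lambda+(b-1)/\gamma$. Summing over at most $b$ balls gives $4b\Lambda+8b^3(b-1)\Lambda\le8b^4\Lambda$. □

### 3.3 Finding Cordons by Minimum Cuts

Given an edge vector $r$, a toll level $J>0$ and a price $\lambda>0$ per toll, define the *profit* of a cordon as
$$2J\,r(Y)-J^2\Lambda(Y,q)-\lambda|Y| .$$

**Lemma 3.5.** *For every nonempty node set $W$, a cordon of maximum profit among those sharp on $W$ can be computed in polynomial time.*

*Proof.* For every edge $e=(u,v)$ with $u\in W$, create a node $u_e$ and replace $e$ by $(u_e,v)$, keeping its conductance. Let $Z$ consist of $W$ and the new nodes. It meets every component of the new network.

Set $z(u)=q(u)$ on $W$ and $z(u_e)=q(u)+\mathbf 1_Y(e)$. Cordons sharp on $W$ then correspond to vectors $z\in\{0,1\}^Z$ with $z(u_e)\ge z(u)$, together with values in $[0,1]$ on the remaining nodes. The leak is the energy of this function in the new network.

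By (E3), the least leak for given $z$ is $\sum\kappa_{xy}(z_x-z_y)^2$, which is a cut function on binary vectors. Both $r(Y)$ and $|Y|$ are linear in $z$, since $\mathbf 1_Y(e)=z(u_e)-z(u)$. Minimizing a cut function plus a linear function is a minimum cut problem [18]. Arcs of infinite capacity enforce the inequalities. □

Let $\mathcal J(\lambda)$ be the set of numbers $J=2^i$, $i\in\mathbb Z$, with
$$\frac{\lambda}{16b^3\sum_ec_e}\le J^2\le\frac{\lambda\sum_e1/c_e}{4b^3}.$$
Its size is polynomial in the encoding length.

**Lemma 3.6.** *Let $r$ be a circulation, let $\rho>0$, and put $\lambda=\rho^2/(32b^6)$. Suppose that some $b$-sparse $\sigma\ge0$ satisfies $r\cdot\sigma>0$ and $r\cdot\sigma\ge\rho\|\sigma\|$. Then, for some $J\in\mathcal J(\lambda)$, some cordon that is sharp on a ball has positive profit.*

*Proof.* By Lemma 3.2 and Cauchy–Schwarz,
$$\sum_iJ_i\,r(Y_i)=r\cdot\sigma\ge\frac{\rho}{\sqrt{2b}}\sum_iJ_i\sqrt{\Lambda(Y_i,q_i)} .$$
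The left side is positive. So one of these cordons, say $(Y,q)$ with leak $\Lambda$, satisfies $r(Y)>0$ and $r(Y)\ge\rho\sqrt{\Lambda/(2b)}$.

We next bound $\Lambda$. Clearly $\Lambda\le\sum_ec_e$. Since $r(Y)\ne0$, the vector $\mathbf 1_Y$ is not a gradient. Its signed sum around some undirected cycle is therefore a nonzero integer. The numbers $|\mathbf 1_Y(e)-\nabla q_e|$ sum to at least $1$ on that cycle, and Cauchy–Schwarz gives $\Lambda\ge1/\sum_e(1/c_e)$.

Define $J_0>0$ by $J_0^2=\lambda/(4b^3\Lambda)=\rho^2/(128b^9\Lambda)$. By the bounds on $\Lambda$, there is $J\in\mathcal J(\lambda)$ with $J_0/2\le J\le J_0$. The profits of the cordons from Lemma 3.4 sum to at least
$$2J\rho\sqrt{\Lambda/(2b)}-8b^4J^2\Lambda-\lambda b .$$
The first two terms form a concave quadratic in $J$ with maximum $\rho^2/(16b^5)$ at $J_0$. On $[J_0/2,J_0]$ it is at least three quarters of its maximum. The total profit is thus at least $3\rho^2/(64b^5)-\rho^2/(32b^5)>0$. □

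**Algorithm 1: Cordon selection**

*Input:* $H$, $c$, $g$, budget $b$, accuracy $\varepsilon$. If $\Gamma=0$, return $\tau=0$.

1. Set $F\leftarrow\emptyset$, $\tau\leftarrow0$ and $\lambda\leftarrow\varepsilon^2\Gamma/(128b^6)$.
2. Set $r\leftarrow I(g-\tau)$. For every ball $W$ and every $J\in\mathcal J(\lambda)$, compute a most profitable cordon that is sharp on $W$.
3. If no profit is positive, return $\tau$. Otherwise, choose a cordon $(Y,q)$ of positive profit and set $F\leftarrow F\cup Y$.
4. Let $\tau$ minimize $Q$ over the non-negative vectors supported on $F$. Go to step 2.

**Theorem 3.7.** *Algorithm 1 runs in time polynomial in the encoding length of its input. It returns $\tau\ge0$ with at most $128b^6/\varepsilon^2$ nonzero entries and $Q(\tau)\le Q_b+\varepsilon\Gamma$.*

*Proof.* A cordon of positive profit at level $J$ has $Y\ne\emptyset$ and satisfies
$$Q(\tau+J\mathbf 1_Y)=Q(\tau)-2J\,r(Y)+J^2\|\mathbf 1_Y\|^2<Q(\tau)-\lambda|Y| .$$
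So each iteration lowers $Q$ by more than $\lambda|Y|$, and $|F|\le\Gamma/\lambda=128b^6/\varepsilon^2$.

Each iteration also adds a new edge to $F$, since $\tau$ was optimal on the old set. The number of iterations is therefore at most the number of edges. Step 4 is a convex quadratic program, which can be solved exactly in polynomial time [22]. Its data depend only on the input and on $F$, so encoding lengths do not accumulate.

Suppose that at termination $Q(\tau)>Q_b+\varepsilon\Gamma$, and let $\sigma$ attain $Q_b$. Neither $\tau$ nor $\sigma$ can be improved by scaling. This gives $r\cdot\tau=0$ and $\|\sigma\|^2=\Gamma-Q(\sigma)\le\Gamma$. By convexity, $Q(\sigma)\ge Q(\tau)-2r\cdot(\sigma-\tau)$, and hence
$$r\cdot\sigma>\frac{\varepsilon\Gamma}2\ge\frac{\varepsilon\sqrt\Gamma}2\,\|\sigma\| .$$
Lemma 3.6 with $\rho=\varepsilon\sqrt\Gamma/2$ provides a cordon of positive profit among those examined in step 2. This contradicts termination. □

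## 4 Tolls for Affine Latencies

We can now state the main result.

**Theorem 4.1.** *Consider a single-origin network with strictly increasing affine latencies, and let $U$ be the support of the optimal flow. In polynomial time one can compute non-negative tolls $\tau$ on at most $128b^6/\varepsilon^2$ edges of $U$ such that*
$$X_U(\tau)\le X(\sigma)+\varepsilon\Gamma$$
*for every $b$-sparse $\sigma\ge0$ whose equilibrium is positive on $U$. Moreover:*

1. *With the edges outside $U$ closed, the total travel time under $\tau$ is at most $(1+\varepsilon)C(f^\sigma)$.*
2. *If the untolled equilibrium is positive on $U$, the error $\varepsilon\Gamma$ is at most $\varepsilon X(0)$.*
3. *If $U=E$ and $\Gamma<\min_ea_e(f^*_e)^2$, then $X(\tau)\le X(\sigma)+\varepsilon X(0)$ for every $b$-sparse $\sigma\ge0$.*

*Proof.* Compute $f^*$ by quadratic programming and run Algorithm 1. Lemma 2.1 and Theorem 3.7 give
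$$X_U(\tau)\le Q(\tau)\le Q(\sigma)+\varepsilon\Gamma\le X(\sigma)+\varepsilon\Gamma .$$
Claim 1 follows from $\Gamma\le C(f^*)$. Claim 2 is Lemma 2.1(2) with $\sigma=0$.

For claim 3, we may assume $X(\sigma)\le X(0)$, as otherwise we compare with the zero vector. Since $X(0)\le\Gamma$, Lemma 2.1(1) shows that $f^0$ and $f^\sigma$ are positive on every edge. □

With subsidies, the error can be made relative to the excess of the competing tolls. These tolls may now leave some edges of $U$ idle.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $k\ge0$ be an integer. In time polynomial in the input and in $k$, one can compute $\tau\in\mathbb R^U$ with at most $512b^6(k+\varepsilon^{-2})$ nonzero entries such that*
$$X_U(\tau)\le(1+\varepsilon)X(\sigma)+2^{-k}\Gamma .$$
*This holds for every $\sigma\ge0$ under which at most $b$ edges of $U$ are tolled or idle.*

*Proof.* Let $Q_b^\pm$ be the minimum of $Q$ over $b$-sparse vectors of arbitrary sign. The identity $a_e\delta_e=g_e-\sigma_e+\nabla(\pi-\pi^*)_e$ in the proof of Lemma 2.1 holds on the used edges of $U$. Changing $\sigma$ on the idle edges makes it hold on all of $U$. Hence $X(\sigma)\ge Q_b^\pm$.

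Theorem 3.7 extends to signed vectors. Replace each edge $e=(u,v)$ by edges $(u,x_e)$ and $(v,x_e)$ of conductance $2c_e$, where $x_e$ is a new node. A vector with entries $y'_e$ and $y_e''$ on these two edges has the same seminorm as $y'-y''$ has in $H$.

For an edge set $F$, let $\Gamma_F$ be the minimum of $Q$ over signed vectors supported on $F$. This is the value of $\|g\|^2$ in $H-F$. If $H-F$ is disconnected, we reinsert edges of $F$ as bridges, which do not affect the seminorm. Apply the signed version to this graph with accuracy $\eta$, and add the support of the result to $F$. The new set $F'$ satisfies $\Gamma_{F'}\le Q^\pm_b+\eta\Gamma_F$.

Start from $F=\emptyset$. After $k$ rounds with $\eta=1/2$, we have $\Gamma_F\le2Q^\pm_b+2^{-k}\Gamma$. One further round with $\eta=\varepsilon/2$ gives $\Gamma_F\le(1+\varepsilon)Q^\pm_b+2^{-k}\Gamma$. Return the minimizer on $F$ and apply Lemma 2.1(3). □

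## 5 BPR Functions in Heavy Traffic

We now allow latencies $a_ex^\nu+\beta_e$ with a common integer exponent $\nu\ge1$, and scale the demands by a factor $t$. Write $X_t$ for the excess at demand $td$. The price of anarchy tends to $1$ as $t$ grows [4]. A guarantee relative to $C(f^*)$ would thus say little, and we measure the error relative to $X_t(0)$.

Let $\bar f$ minimize $\sum_ea_ef_e^{\nu+1}$ at demand $d$. In this section, $U$ is the support of $\bar f$. Call the network *tie-free* if, under the lengths $a_e\bar f_e^{\,\nu}$, no shortest path from $s$ to a node of positive demand contains an edge outside $U$. For $e\in U$, put
$$\bar c_e=\frac1{\nu a_e\bar f_e^{\,\nu-1}},\qquad g_e=-\frac{\nu}{\nu+1}\beta_e .$$
The vector $g$ is the demand-independent optimal toll vector of [5].

**Theorem 5.1.** *Let the network be tie-free. Suppose we are given $U$ and rationals $c_e$ with $\bar c_e\le c_e\le(1+\varepsilon/4)\bar c_e$. In polynomial time one can compute $\tau\ge0$ with at most $2048b^6/\varepsilon^2$ nonzero entries such that, for all sufficiently large $t$,*
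$$X_t(\tau)\le X_t(\sigma)+\varepsilon X_t(0)\qquad\text{for every $b$-sparse }\sigma\ge0 .$$
*For $\nu=1$, the required data can be computed in polynomial time.*

*Proof.* Define $Q$ from $(c,g)$ and $\bar Q$ from $(\bar c,g)$ on $U$. Then $\bar Q\le Q\le(1+\varepsilon/4)\bar Q$. Algorithm 1 with accuracy $\varepsilon/4$ returns $\tau$ with
$$\bar Q(\tau)\le\bar Q_b+\tfrac9{16}\varepsilon\,\bar Q(0).\tag{2}$$

*Supports.* Fix offsets $\theta\ge0$. The equilibrium for the latencies $a_ex^\nu+\theta_e$, divided by $t$, minimizes $\sum_ea_ef_e^{\nu+1}/(\nu+1)+t^{-\nu}\theta\cdot f$ at demand $d$. By strict convexity it tends to $\bar f$. Path lengths divided by $t^\nu$ converge as well. Since the network is tie-free, the support is exactly $U$ for large $t$. This applies to $f^0$, to $f^\tau$, and to $f^*$, which is the equilibrium for $\theta=\beta/(\nu+1)$.

*Linearization.* Let $\sigma_t$ be toll vectors whose equilibria $f$ satisfy $f/t\to\bar f$. Put $\delta=f-f^*$ and $S=\sum_{e\in U}\delta_e^2/\bar c_e$. Expand $C$ around $f^*$. The first-order term and the remainders outside $U$ are non-negative, and they vanish if $f$ is supported on $U$. Taylor's theorem on $U$ gives
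$$X_t(\sigma_t)\ge(1+o(1))\tfrac{\nu+1}2\,t^{\nu-1}S,\tag{3}$$
with equality if $f$ is supported on $U$.

For large $t$, both $f$ and $f^*$ are positive on $U$. Subtracting their equilibrium conditions yields a potential $p$ with
$$g_e-\sigma_{t,e}+\nabla p_e=a_e\big(f_e^\nu-(f_e^*)^\nu\big)=(1+o(1))\,t^{\nu-1}\delta_e/\bar c_e\qquad(e\in U).$$
Thus $\bar Q(\sigma_t)\le(1+o(1))t^{2\nu-2}S$. If $f$ is supported on $U$, then $\delta$ is a circulation on $U$. Multiplying by $\delta_e$, summing, and using (1) then gives the converse bound $t^{2\nu-2}S\le(1+o(1))\bar Q(\sigma_t)$. With $\kappa_t=\frac{\nu+1}2t^{1-\nu}$, we conclude from (3) that
$$X_t(\sigma_t)\ge(1+o(1))\,\kappa_t\bar Q(\sigma_t),\tag{4}$$
again with equality if $f$ is supported on $U$. In particular, equality holds for the fixed vectors $0$ and $\tau$.

*Comparison.* If $\bar Q(0)=0$, then $\tau=0$ and $X_t(0)=0$ for large $t$, so the claim holds. Otherwise, suppose that it fails for $b$-sparse vectors $\sigma_t$ along a sequence $t\to\infty$. Replacing $\sigma_t$ by $0$ where necessary, we may assume $X_t(\sigma_t)\le X_t(0)$. Their equilibria then satisfy
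$$\sum_ea_e(f_e/t)^{\nu+1}\le C(f^0)/t^{\nu+1}\to\sum_ea_e\bar f_e^{\,\nu+1}.$$
Uniqueness of $\bar f$ forces $f/t\to\bar f$. Now (2) and (4) give
$$X_t(\tau)-X_t(\sigma_t)\le\big(\tfrac9{16}\varepsilon+o(1)\big)\kappa_t\bar Q(0)=\big(\tfrac9{16}\varepsilon+o(1)\big)X_t(0),$$
a contradiction.

Finally, for $\nu=1$ we have $\bar c_e=1/a_e$, and $\bar f$ solves a convex quadratic program. □

The same toll vector works for all large $t$. The threshold on $t$ depends on the instance and on $\varepsilon$.

## 6 Limits of Toll Selection

### 6.1 Hardness

The budget cannot be met exactly, even under the strongest assumptions of Theorem 4.1. We reduce from *three-terminal cut*, which is NP-complete [6]. Given an undirected simple graph, three terminals and an integer $b\geq1$, it asks whether deleting $b$ edges can separate the terminals pairwise.

**Theorem 6.1.** *Unless P = NP, no polynomial algorithm computes a $b$-sparse $\tau\ge0$ with $X(\tau)\le X(\sigma)+X(0)/7$ for all $b$-sparse $\sigma\ge0$. This holds for single-origin networks with strictly increasing affine latencies that satisfy $U=E$ and $\Gamma<\min_ea_e(f_e^*)^2$.*

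*Proof.* Let the given graph have node set $V_0$, $n=|V_0|$, and terminals $t_0,t_1,t_2$. We may assume $b\le n^2$. Put $M=200n$ and $N=10b$. Add an origin $s$, and create three kinds of edges.

- For each given edge $\{u,v\}$, create a node $w$ and *inner* edges $(u,w)$ and $(v,w)$ with latency $x/M$.
- For each $v\in V_0$, create a *feeder* $(s,v)$ with latency $Mx$.
- For each $i\in\{0,1,2\}$, create a *bundle* of $N$ parallel edges $(s,t_i)$ with latency $Nx+2i$.

Let $p^*$ be $0$ at $s$, $P=nM^2$ on $V_0$, and $P+1$ at the other nodes. Define $f_e^*=(\nabla p_e^*-\beta_e/2)/a_e>0$, and let the demands be its net inflows. They are non-negative, because each $v\in V_0$ receives at least $nM$ and sends at most $nM$. The marginal costs of $f^*$ are $2\nabla p^*$, so $f^*$ is optimal.

Up to a gradient, $g$ equals $-i$ on bundle $i$ and $0$ elsewhere. We use this representative. The potential that is $0$ at $s$ and $-1$ elsewhere shows $\Gamma\le2+n/M=2.005$. Every edge has $a_e(f_e^*)^2>3$, so the stated conditions hold. By Lemma 2.1, $X(0)=\Gamma$.

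Suppose that $b$ edges separate the terminals. Partition $V_0$ accordingly into three parts. Set $p(s)=0$, $p=-i$ on the part of $t_i$, and $p(w)=\min\{p(u),p(v)\}$ at the node $w$ for $\{u,v\}$. Let $\sigma=-\nabla p$ on the inner edges and $\sigma=0$ elsewhere. Then $\sigma\ge0$ is $b$-sparse. Only the feeders contribute to the energy of $g-\sigma-\nabla p$, so $X(\sigma)\le Q(\sigma)\le4n/M=0.02$. The algorithm must return excess at most $0.02+2.005/7<1/3$.

Suppose that no such cut exists, and that some $b$-sparse $\sigma\ge0$ has $X(\sigma)<1/3$. By Lemma 2.1, its equilibrium uses all edges and $Q(\sigma)<1/3$. Let $p$ attain $Q(\sigma)$. Two terminals $t_i,t_j$ are joined by an undirected path of at most $2n$ toll-free inner edges. Hence
$$|p(t_i)-p(t_j)|\le\sqrt{2nQ(\sigma)/M}\le0.1 .$$
At least nine tenths of each bundle are toll-free. Bundles $i$ and $j$ therefore contribute at least $0.9\cdot0.9^2/2>1/3$ to $Q(\sigma)$, a contradiction. The algorithm would thus decide the instance. □

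### 6.2 Selecting Edges One at a Time

The rules MCT, DMCT and DFT of [9] rank the edges with $f^0_e>f^*_e$. For affine latencies, their scores are $a_ef_e^0$, $a_e(f^0_e-f_e^*)$ and $f_e^0-f_e^*$, respectively. None of them has a guarantee independent of the network size.

**Example 6.2.** Two units of demand choose between a direct edge with latency $x+1$ and a route of $n$ stages in series, where $n$ is large. Each stage consists of a *main* edge with latency $3x/(2n)$ and a parallel *side* edge with latency $3x/n+1/n^2$.

Let $y$ be the flow on the long route. The least possible cost for given $y$ is $2y^2-5y+6+O(1/n)$. Up to $O(1/n)$, the equilibrium has $y=3/2$, the optimum has $y=5/4$, and $X(0)=1/8$. Both flows use all edges. A toll of $1/2$ on both edges of one stage reduces the excess to $O(1/n)$.

Within a stage, $a_ef^0_e$ is larger on the main edge by $1/n^2$, and $a_e(f^0_e-f_e^*)$ is larger by $1/(2n^2)$. The main edge also has the smaller slope, and so the larger flow difference. All three rules therefore select the $n$ main edges first.

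A stage with a toll-free side edge costs its users at most $7/n$. Tolls on $k\ge1$ main edges thus leave $y\ge3/2-O(k/n)$. Whatever their levels, they remove only an $O(k/n)$ share of the excess.

## 7 Conclusions

In single-origin networks, toll locations can be chosen with a guarantee that does not deteriorate with the size of the network. For affine latencies, this holds against tolls that keep the edges of the optimum in use, with idle edges closed. For BPR functions in tie-free networks with heavy traffic, it holds against all tolls. The unit of selection is a cordon, and the effective resistance metric determines where to look for one.

The results have clear limits. The bound $O(b^6/\varepsilon^2)$ is far too large to explain the numbers observed in [9], and Theorem 6.1 excludes only the exact budget. We do not know whether a nearly linear number of tolls suffices. Our proofs also do not cover networks with both several origins and several destinations, or competing tolls at moderate demand that empty many edges of the optimum.
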